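# Dyadic ordered outcomes with endogenous thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the ordered logit model for directed networks when each sender may set her $M$ response thresholds after seeing her latent utilities, using an arbitrary unknown rule. Regressors are bounded and satisfy a rank condition, and receiver effects are bounded and constant across categories. Reporting is restricted only by a resolution condition: with probability at least $1-1/d$, each of a sender's $d$ best receivers lies in a category with at most $2d/M$ members, where $2d/M$ is at most three quarters of her receivers. When $d/M$ exceeds a constant multiple of $\log d$, we prove that the minimax rate for the regression coefficient is $(dM)^{-1/2}$ for every network size $N$. The number of categories thus replaces the number of nodes in the usual rate $(dN)^{-1/2}$. The lower bound is a failure of identification: coefficients this far apart can generate exactly the same distribution of the data. A new Rank-weighted Tetrad Logit Estimator (RTLE) attains the bound, and recovers the usual rate if thresholds are exogenous. With a binary interaction regressor, we show that the pooled tetrad logit estimator can have error of order $d^{-1/2}$ for every $M$, and that no estimator avoids such an error once receiver effects may vary across categories.

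## 1 Introduction

Ordered network data are often self-reports. A student marks each classmate as neutral, friendly or a real friend, and these words mean different things to different students. Muris, Pakel and Zhang (2025), henceforth MPZ, address this by giving every node its own thresholds. Their thresholds may be related to the regressors in any way, but not to the dyadic errors. In effect, a student must settle what "real friend" means before she learns whom she likes. This fails if her nominations are capped, if she grades on a curve, or if she adapts the scale to her experience (Parducci, 1965).

This paper drops that exogeneity requirement and leaves the choice of thresholds unmodelled. We assume only that each sender makes reasonably fine distinctions among her $d$ best receivers. Networks are sparse when $d$ is small relative to the number of nodes $N$. We work with bounded regressors that satisfy a rank condition and, until Section 5, with bounded receiver effects that are constant across categories.

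Our first contribution is to determine how much can be learned. With exogenous thresholds, tetrad estimators converge at the inverse square root of the number of links, $(dN)^{-1/2}$. With $M$ endogenous thresholds per sender, and $d/M$ at least a constant multiple of $\log d$, the minimax rate is $(dM)^{-1/2}$. In this worst case, adding respondents does not improve the rate, whereas adding categories does. This gives a reason to collect ordered outcomes that is absent from the exogenous model. The lower bound holds at every design and parameter value, and it needs only that each threshold be chosen from two fixed values.

Our second contribution is an estimator that attains this rate. It weights each tetrad by the gaps in the two senders' rankings, and it recovers the rate $(dN)^{-1/2}$ when thresholds are exogenous. The weighting matters. In an example with a binary regressor, the Pooled Tetrad Logit Estimator (PTLE) of MPZ has error of order at least $d^{-1/2}$ however many categories are used.

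Third, we show that the structure of the fixed effects determines whether categories help at all. If receiver effects vary across categories, as in the main specification of MPZ, then with a binary regressor coefficients of order $d^{-1/2}$ apart can be observationally equivalent. This is so even if the receiver effects are known and the $d$ best receivers are ranked without ties.

Our work draws on several literatures. Tetrad differencing is due to Charbonneau (2017), Graham (2017) and Jochmans (2018). MPZ and Szini (2026) extend it to multiple exogenous thresholds. In panels, Baetschmann, Staub and Winkelmann (2015) show that letting the researcher pick cutoffs from the outcomes causes inconsistency. Here the respondent picks them, so the choice cannot be undone. Hoff et al. (2013) and Hoff and Basu (2026) use rank likelihoods for known nomination schemes and for fixed unknown transformations, respectively. Our problem is one of nonignorable coarsening (Heitjan and Rubin, 1991), which Fahandar, Hüllermeier and Couso (2017) study for rankings. Chesher and Smolinski (2012) find identified sets that shrink with the number of categories when regressors are endogenous. Qiao and Valiant (2018) find an error floor governed by batch size when some batches of data are corrupted. Our lower bound combines the matching approach to incomplete models (Artstein, 1983; Galichon and Henry, 2011) with hypercontractivity, whose use for correlated product spaces goes back to Ahlswede and Gács (1976). We know of no earlier rate result for thresholds that respondents choose freely.

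Section 2 sets out the model. Section 3 gives the identification failure, and Section 4 the estimator and the minimax rate. Section 5 treats category-specific receiver effects. Proofs are in the appendix.

## 2 Model

Each of $N$ nodes rates the other $n=N-1$. For $i\ne j$ we observe a regressor vector $X_{ij}$ and an outcome $Y_{ij}\in\{0,\dots,M\}$ generated by
$$
Y_{ij}\ge m\iff U_{ij}\ge\lambda_{im},\qquad U_{ij}=\eta_{ij}+\epsilon_{ij},\qquad \eta_{ij}=X_{ij}^\top\beta_0+\gamma_j, \tag{1}
$$
where $-\infty\le\lambda_{i1}\le\dots\le\lambda_{iM}\le\infty$. This is the specification in Section 7.2 of MPZ. We condition on the regressors and on $\gamma$.

A *reporting rule* is a conditional distribution of all the thresholds given all the errors. It may depend on the regressors and the parameters. A rule is *private* if each sender uses only her own utilities and independent randomization. It is *exogenous* if the thresholds are independent of the errors and across senders. Nonrandom thresholds are a special case.

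A tetrad is an ordered quadruple $\sigma=(i,i',j,j')$ of distinct nodes. Put
$$r_\sigma=X_{ij}-X_{ij'}-X_{i'j}+X_{i'j'}.$$

**Assumption 1 (Errors).** The $\epsilon_{ij}$ are independent with standard logistic distribution function $\Lambda$.

**Assumption 2 (Design).** The coefficient lies in a compact convex set $B$ with nonempty interior. Moreover, $\|X_{ij}\|\le C_0$, $|\gamma_j|\le C_0$, and $N^{-4}\sum_\sigma r_\sigma r_\sigma^\top\succeq c_0I$ with $c_0>0$.

Throughout, $c$ and $C$ are positive constants that depend only on $B$, $C_0$ and $c_0$. They may change from line to line.

Some restriction on reporting is needed, since a sender could put everyone in one category. Let $R_{ij}$ be the rank of $U_{ij}$ among sender $i$'s utilities, with rank 1 the highest. Fix a depth $2\le d\le n$, taken to be a multiple of $M$ to avoid rounding, and set
$$b=2d/M.$$
Call sender $i$ *coarse* if some $j$ with $R_{ij}\le d$ lies in one of her categories that has more than $b$ members. Coarseness is visible in the data.

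**Assumption 3 (Resolution).** We have $b\le 3n/4$, and each sender is coarse with probability at most $1/d$.

For $M=1$, a sender is not coarse if she names between $d$ and $2d$ friends. The assumption covers dense networks, where $d$ is proportional to $N$, and sparse ones, where $d$ may stay fixed as $N$ grows. Category labels need not be comparable across senders.

## 3 Identification

With exogenous thresholds, conditioning on informative tetrads identifies $\beta_0$ (MPZ). Our first result shows that point identification is lost otherwise.

**Theorem 1 (Observational equivalence).** *Let Assumptions 1 and 2 hold, let $b\le3n/4$, and fix $\gamma$ and $\beta_0,\beta_1\in B$.*

1. *Suppose $d/M\ge C\log d$ and $\|\beta_1-\beta_0\|\le c(dM)^{-1/2}$. There are private rules, one for each coefficient and both satisfying Assumption 3, under which the outcomes and thresholds have exactly the same joint distribution.*
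2. *Suppose $d/M\ge C\log N$ and $\|\beta_1-\beta_0\|\le c(dM\log N)^{-1/2}$. There are an exogenous rule for $\beta_0$ and a private rule for $\beta_1$, both satisfying Assumption 3, under which these distributions are within $1/N$ in total variation.*

*Proof.* See Appendix A.2.

To see where the rate comes from, confine each threshold to a window of width about $1/M$ on the utility axis. A window contains at most about $d/M$ receivers. Shifting utilities by $\Delta$ carries about $d\Delta$ of them across a given point. This is smaller than the sampling fluctuation $\sqrt{d/M}$ when $\Delta$ is below $(dM)^{-1/2}$.

With fixed thresholds, such small shifts would become detectable by averaging over senders. The proof shows that a choice between two threshold values conceals the shift exactly, in all windows at once. Nothing is then left to average.

Part 2 shows that a specification test cannot resolve the problem. Data from the exogenous model can be mimicked at a coefficient that is almost as far away as in part 1.

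## 4 Estimation and inference

### 4.1 Two estimation strategies

Let $D_{ij}(m)=\mathbf 1\{Y_{ij}\ge m\}$. The PTLE of MPZ, denoted $\check\beta$, maximizes over $B$
$$
\sum_{m=1}^M\sum_\sigma D_{ij}(m)\{1-D_{ij'}(m)\}\,D_{i'j'}(m)\{1-D_{i'j}(m)\}\log\Lambda(r_\sigma^\top\beta). \tag{2}
$$
Each threshold counts equally, wherever the sender puts it. We instead weight by rank. Define
$$G_{ij}=\#\{v\ne i:Y_{iv}\ge Y_{ij}\},\qquad q=b+\lfloor d/8\rfloor,$$
$$A_i(j,j')=\big(\min\{G_{ij'},q+2\}-G_{ij}-1\big)_+.$$
The *Rank-weighted Tetrad Logit Estimator* (RTLE) is any maximizer
$$
\hat\beta\in\arg\max_{\beta\in B}\ \sum_\sigma A_i(j,j')\,A_{i'}(j',j)\log\Lambda(r_\sigma^\top\beta). \tag{3}
$$

The weights have a simple interpretation. Let $y_k$ be the $k$th highest rating that $i$ gives to receivers other than $j$ and $j'$. Counting the receivers rated at least as high as $j$ and as $j'$ gives
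$$
A_i(j,j')=\sum_{k=1}^q\mathbf 1\{G_{ij}\le k\le G_{ij'}-2\}=\sum_{k=1}^q\mathbf 1\{Y_{ij}>y_k\ge Y_{ij'}\}. \tag{4}
$$
Thus third parties at prespecified ranks serve as the cutoffs. A sender who is not coarse can move each such cutoff by only $O(b)$ ranks.

**Theorem 2 (Rate of the RTLE).** *Let Assumptions 1–3 hold and let $d\ge C$.*

1. *Under every reporting rule, $E\|\hat\beta-\beta_0\|\le C(dM)^{-1/2}$.*
2. *Under every exogenous rule, $E\|\hat\beta-\beta_0\|\le C(dN)^{-1/2}$.*

*Proof.* See Appendix A.3.

Part 1 allows senders to see the whole network's errors and to coordinate. The same estimator achieves both rates, so the researcher need not know which case applies. The proof uses $M$ only through $b$, and so also applies when additional categories are available.

The PTLE does not share this guarantee. Consider the design
$$
X_{ij}=W_iW_j,\qquad W_i\in\{0,1\},\qquad\text{each value taken by at least } N/3 \text{ nodes}. \tag{5}
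$$
The regressor "both smokers" in MPZ's application is an interaction of this kind.

**Theorem 3 (Failure of pooling).** *Let Assumption 1 and (5) hold, with $\gamma=0$, $\beta_0=0$ interior to $B$, and $C\le d\le n/3$. For every $M$ dividing $d$, there is a private rule under which no sender is ever coarse and $E|\check\beta-\beta_0|\ge c\,d^{-1/2}$.*

*Proof.* See Appendix A.4.

In this example, each sender uses either a strict or a generous grading curve.

### 4.2 Inference

Theorems 1 and 2 together give our main conclusion.

**Corollary 1 (Minimax rate).** *Fix regressors that satisfy Assumption 2, and let $b\le3n/4$ and $d/M\ge C\log d$. Let $\mathcal P$ consist of all coefficients, receiver effects and rules that satisfy Assumptions 1–3. Then, for every $N$,*
$$
c\,(dM)^{-1/2}\ \le\ \inf_{\tilde\beta}\ \sup_{\mathcal P}E\|\tilde\beta-\beta_0\|\ \le\ C\,(dM)^{-1/2}.
$$
*The largest distance between two observationally equivalent coefficients in $\mathcal P$ is of the same order.*

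*Proof.* See Appendix A.4.

By Markov's inequality, the ball around $\hat\beta$ of radius $C\alpha^{-1}(dM)^{-1/2}$ has coverage at least $1-\alpha$ throughout $\mathcal P$. Conversely, any confidence set with that coverage contains both coefficients in Theorem 1(1) with probability at least $1-2\alpha$. For $\alpha<1/2$, its diameter therefore cannot be uniformly of smaller order. When $d/M\ge C\log N$, Theorem 1(2) shows that the diameter is at least $c(dM\log N)^{-1/2}$, with probability at least $1-2\alpha-1/N$, even under some exogenous rule.

These statements concern orders of magnitude, and we do not obtain sharp constants. The lower bound does not cover $d/M<C\log d$. Its rules also depend on who holds each utility, so narrower behavioral classes may allow faster rates.

### 4.3 Computation

Criterion (3) is a weighted binary logit without an intercept. The weight $A_i(j,j')$ vanishes unless $G_{ij}\le q$, which holds for at most $q$ receivers. Hence at most $N^2q^2$ tetrads need to be enumerated.

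## 5 Alternative fixed effects specification

The main specification of MPZ lets receiver effects vary across categories:
$$
Y_{ij}\ge m\iff X_{ij}\beta+\epsilon_{ij}\ge\lambda_{im}+\delta_{jm}, \tag{6}
$$
with $\lambda_{im}+\delta_{jm}$ nondecreasing in $m$. We keep the $\delta_{jm}$ nonrandom and let only the senders' thresholds respond to the errors.

**Theorem 4 (Category-specific receiver effects).** *Consider (6) with $3M$ thresholds, under Assumption 1 and design (5). Let $d\le n$ be a multiple of $M$, and let $|\beta_1-\beta_0|\le 1/(60\sqrt d)$. There are an array $\delta$ with $|\delta_{jm}|\le|\beta_0|+1$ and two private rules such that:*

1. *the outcomes have the same distribution under $(\beta_0,\delta)$ and $(\beta_1,\delta)$;*
2. *each sender, with probability at least $1-2e^{-cd}$, divides her $d$ highest-rated receivers into $M$ categories of exactly $d/M$ members.*

*Proof.* See Appendix A.5.

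Every estimator therefore has worst-case error at least $c\,d^{-1/2}$, even if $\delta$ is known and $M=d$. The cause is not a shortage of common cutoffs, since senders with $W_i=0$ can be spread over the scale at will. Rather, a sender who selects a part of the scale also selects the receiver effects that apply to her. With exogenous thresholds, MPZ remove category-specific receiver effects by the same differencing that removes constant ones. With endogenous thresholds, these effects can eliminate the gain in rate from having ordered outcomes.

## A Proofs

### A.1 A coupling lemma

We use two published results.

*Matching* (Strassen, 1965). Take laws $\mu,\mu'$ on finite sets and a relation between the sets. There is a coupling in which the pair is related with probability at least $1-\varepsilon$ if and only if $\mu(S)\le\mu'(\mathcal N(S))+\varepsilon$ for every $S$. Here $\mathcal N(S)$ is the set of points related to some point of $S$.

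*Hypercontractivity* (O'Donnell, 2014, Chapter 10). Take a finite product probability space in which each outcome of each coordinate has probability at least $\pi$. Let $T_\rho$ multiply the degree-$m$ part of a function by $\rho^m$. Then $\|T_\rho f\|_2\le\|f\|_{s/(s-1)}$ whenever $s>2$ and $0\le\rho\le(s-1)^{-1/2}\pi^{1/2-1/s}$.

**Lemma 1.** *Let $P=\prod_jP_j$ and $Q=\prod_jQ_j$ be laws on $\{0,1,2\}^\nu$, $\nu\ge1$, with $P_j(\cdot)\ge1/4$ and $|Q_j(\cdot)-P_j(\cdot)|\le\vartheta$. For $a\in\{1,2\}$, put $\phi_a(z)=(\mathbf 1\{z_j\ge a\})_{j\le\nu}$. If $\nu\vartheta^2$ is below an absolute constant, there are joint laws of $(z,z',a)$, with $z\sim P$ and $z'\sim Q$, of each of the following kinds.*

1. *$\phi_a(z)=\phi_a(z')$ almost surely.*
2. *The choice $a$ is uniform and independent of $z$, and $\phi_a(z)\ne\phi_a(z')$ with probability at most $4\exp\{-c/(\nu\vartheta^2)\}$.*

*Proof.* Under $P_j$, the correlation of $\mathbf 1\{z_j\ge1\}$ and $\mathbf 1\{z_j\ge2\}$ is
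$$\left[\frac{P_j(0)}{P_j(0)+P_j(1)}\cdot\frac{P_j(2)}{P_j(2)+P_j(1)}\right]^{1/2}\le\frac23 .$$
Expand functions $f(\phi_1)$ and $g(\phi_2)$ in products of the standardized indicators. Cauchy–Schwarz gives $E_P[fg]\le\|T_\rho f\|_2\|T_\rho g\|_2$ with $\rho=\sqrt{2/3}$. Apply hypercontractivity with $\pi=1/4$ and $s$ close to 2. This yields an absolute $\kappa>1$ such that, for all events $F_a$ determined by $\phi_a$,
$$
P(F_1\cap F_2)\le\{P(F_1)P(F_2)\}^{\kappa/2}\le P(F_1\cup F_2)^\kappa. \tag{7}
$$

*Part 1.* Relate $z$ and $z'$ if they agree in $\phi_1$ or in $\phi_2$. For a set $S$, put $F_a=\phi_a^{-1}(\phi_a(S))$. Then $S\subset F_1\cap F_2$ and $\mathcal N(S)=F_1\cup F_2$. It suffices to show that
$$x:=P(F_1\cap F_2)\le y:=Q(F_1\cup F_2).$$
Choose $t$ with $\kappa':=\kappa(1-1/t)>1$. Let $L=dQ/dP$, and let $K$ be the larger of $\|L\|_{L^t(P)}$ and $\|1/L\|_{L^t(Q)}$. Each factor of $L$ has $P$-mean one and lies within $4\vartheta$ of one. Hence $K\le\exp(C\nu\vartheta^2)$, and we may assume $K^\kappa\le2^{\kappa'-1}$.

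Apply Hölder's inequality and (7), first to the $F_a$ and then to their complements:
$$x\le K^\kappa y^{\kappa'},\qquad 1-y\le K(1-x)^{\kappa'}.$$
The first inequality gives $x\le y$ when $y\le1/2$. The second gives it when $x\ge1/2$. In the remaining case $x<1/2<y$.

*Part 2.* Relate $(a,z)$ to $z'$ if $\phi_a(z)=\phi_a(z')$. We must bound $\frac12\{P(F_1)+P(F_2)\}-Q(F)$, where $F=F_1\cup F_2$. Put $p=P(F)$ and $c_1=(1-2^{1-\kappa})/2$. By (7) and the concavity of $p-p^\kappa$,
$$\tfrac12\{P(F_1)+P(F_2)\}\le\tfrac12(p+p^\kappa)\le p-c_1\min(p,1-p).$$
Since $p-Q(F)=E_P[(1-L)\mathbf 1_F]=E_P[(L-1)\mathbf 1_{F^c}]$,
$$p-Q(F)\le c_1\min(p,1-p)+(P+Q)(|L-1|>c_1).$$
Under either law, $\log L$ has mean $O(\nu\vartheta^2)$ and is a sum of $\nu$ independent terms bounded by $C\vartheta$. Hoeffding's inequality bounds the last term by $4\exp\{-c/(\nu\vartheta^2)\}$. ∎

### A.2 Observational equivalence

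*Proof of Theorem 1.* We treat senders independently, so fix one and drop her index. Put $\Delta_j=X_j^\top(\beta_1-\beta_0)$ and $\Delta=\max_j|\Delta_j|$. We construct utilities $U$ under $\beta_0$, utilities $U'$ under $\beta_1$, and common thresholds. The two rules are then the conditional laws of the thresholds given $U$ and given $U'$.

*Windows.* Let $\Gamma(t)=\sum_j\Lambda(\eta_j-t)$ be the expected number of utilities above $t$ under $\beta_0$. Let $M'\ge1$ be the largest $m\le M$ with $3mb/4<n$. For $m\le M'$, define
$$\Gamma(t_m)=3mb/4,\qquad J_m=[t_m,t_m+\ell),\qquad \ell=1/(6M).$$
On $J_m$ we have $|\Gamma'|\le\Gamma\le3d/2$. So $J_m$ contains at most $b/8$ utilities in expectation, and the windows are disjoint. The $m$th highest threshold will be one of the two candidates $t_m+a\ell/3$, $a\in\{1,2\}$. Any remaining thresholds equal $-\infty$.

Each of the intervals $[t_1,\infty)$ and $[t_m,t_{m-1}+\ell)$, $2\le m\le M'$, has expected count at most $7b/8$. If $M'<M$, so does $(-\infty,t_{M'}+\ell)$. If $M'=M$, the interval $[t_M+\ell,\infty)$ has expected count at least $5d/4$.

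Let $\mathcal E$ be the event that all the former counts are at most $b$ and, when $M'=M$, the last count is at least $d$. Chernoff's bound gives
$$P(\mathcal E^c)\le(M+1)e^{-cb}.$$
On $\mathcal E$, each window contains at most $b$ utilities, and the sender is not coarse whichever candidates she uses.

*Coupling.* First draw, under $\beta_0$, the window or gap between windows in which each utility lies. We will draw both $U_j$ and $U_j'-\Delta_j$ from the $\beta_0$ law conditional on this assignment, each vector having independent coordinates. Then $U$ and $U'$ have the required marginal laws. For receivers in gaps, set $U_j'=U_j+\Delta_j$.

Consider a window with $\nu$ receivers, $1\le\nu\le b$. Let $P_j$ be the conditional law of the number of its two candidates lying below $U_j$. Let $Q_j$ be the corresponding law for $U_j+\Delta_j$. The logistic log-density is 1-Lipschitz, so the conditional density of $U_j$ lies between $e^{-1/6}/\ell$ and $e^{1/6}/\ell$. Therefore
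$$P_j(\cdot)\ge1/4,\qquad |Q_j(\cdot)-P_j(\cdot)|\le\vartheta:=15M\Delta,\qquad \nu\vartheta^2\le450\,dM\Delta^2 .$$
For $c$ small, Lemma 1 applies. Draw $(z,z',a)$ from its first part, independently across windows. Then draw each $U_j$ given $z_j$ and each $U_j'$ given $z_j'$, and use candidate $a$.

If $\nu=0$, choose $a$ uniformly. If $\nu>b$, set $U_j'=U_j+\Delta_j$ in that window. Set its threshold equal to the one above it, or to $+\infty$ for the first window.

A receiver assigned to $J_m$ is on the same side of the chosen candidate under $U$ and $U'$, by the lemma. So is every other receiver, because $\Delta<\ell/3$ for $c$ small. The outcomes therefore coincide almost surely. The sender is coarse with probability at most $(M+1)e^{-cb}$, which is at most $1/d$ when $d/M\ge C\log d$. This proves part 1.

For part 2, use the second part of Lemma 1, and choose $a$ uniformly also when $\nu>b$. The thresholds are then independent of $U$. The sender's outcomes under the two coefficients differ with probability at most
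$$(M+1)e^{-cb}+4M\exp\{-c/(dM\Delta^2)\}\le N^{-2},$$
for suitable constants in the theorem. She is coarse under either coefficient with probability at most $2N^{-2}\le1/d$. A union bound over senders completes the proof. ∎

### A.3 Rate of the RTLE

Note that $d/8\le q\le3d$ and $q\le7n/8$. As $n\ge d\ge C$, we may assume $q+1\le9n/10$. For a fixed pair of senders $i\ne i'$, write
$$g_{jj'}=r_\sigma\Lambda(-r_\sigma^\top\beta_0),\qquad S_{ii'}=\sum_{j,j'}A_i(j,j')A_{i'}(j',j)\,g_{jj'},$$
where $j,j'\notin\{i,i'\}$ and $g_{jj}=0$. The score of (3) at $\beta_0$ is $S=\sum_{i\ne i'}S_{ii'}$.

**Lemma 2 (Fixed scales).** *Suppose the ratings are $h_i(U_{ij})$ for nonrandom nondecreasing functions $h_i$, which may be the identity. Then $ES=0$ and $E\|S\|^2\le CN^3q^7$.*

*Proof.* Given the utilities of the other receivers, each indicator on the right of (4) is almost surely $\mathbf 1\{U_{ij}>t>U_{ij'}\}$ for a fixed $t\in[-\infty,\infty]$. For logistic errors,
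$$P(U_{ij}>t>U_{ij'})=e^{\eta_{ij}-\eta_{ij'}}P(U_{ij'}>t>U_{ij}).$$
Independence of the two senders then gives
$$E[A_i(j,j')A_{i'}(j',j)]=e^{r_\sigma^\top\beta_0}E[A_i(j',j)A_{i'}(j,j')].$$
Since $e^x\Lambda(-x)=\Lambda(x)$, the terms $(j,j')$ and $(j',j)$ cancel in $ES_{ii'}$.

Now redraw one utility $U_{iv}$. Each $G_{ij}$ with $j\ne v$ changes by at most one. Among terms of $S_{ii'}$ not involving $v$, at most $2q^2$ are nonzero before or after, and each changes by at most $Cq$. At most $3q$ nonzero terms involve $v$, and each is at most $Cq^2$. So $S_{ii'}$ changes by at most $Cq^3$.

It does not change at all unless $R_{iv}\le q+2$ before or after, and $\sum_vP(R_{iv}\le q+2)=q+2$. The same holds for sender $i'$. The Efron–Stein inequality gives $E\|S_{ii'}\|^2\le Cq^7$. Disjoint pairs of senders give independent terms, which proves the bound. ∎

We next record three facts about one sender's ranking. Put $\mu_j=e^{\eta_{ij}}\in[c,C]$ and $V_j=e^{-U_{ij}}$, so that $P(V_j>u)=1/(1+\mu_ju)$. Let $\tau_1<\tau_2<\cdots$ be the ordered $V_j$, with $\tau_0=0$, and put $w_k=\tau_k/(1+\tau_k)$. For $1\le k\le9n/10$:

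- **(R1)** Given the history up to $\tau_{k-1}$ and the value of $\tau_k$, each remaining receiver takes rank $k$ with probability between $c/n$ and $C/n$. This is because the hazards $\mu_j/(1+\mu_ju)$ have bounded ratios.
- **(R2)** $\|w_k-w_{k-1}\|_2\le C/n$. This is because the hazard of $V_j/(1+V_j)$ is at least $\min(1,\mu_j)$, and at least $n/10$ receivers remain.
- **(R3)** $E\tau_k^2\le C$. This follows from $P(\tau_k>u)\le2^n(C/u)^{n/10}$ for $u\ge C$.

Tildes will denote the same objects for sender $i'$. Put $T_j(k)=\mathbf 1\{R_{ij}\le k\}$ and, for $0\le k,l\le q$,
$$H(k,l)=\sum_{j,j'}g_{jj'}\;T_j(k)\{1-\tilde T_j(l)\}\;\tilde T_{j'}(l)\{1-T_{j'}(k)\}.$$
This is the tetrad score when the two senders cut after ranks $k$ and $l$. It always satisfies $\|H\|\le Cq^2$. Write $\operatorname{osc}_{\mathcal Q}$ for the largest difference between two values of a function on a set $\mathcal Q$.

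**Lemma 3 (Moving the cutoffs).** *Let $\mathcal Q\subset\{0,\dots,q\}^2$ be a nonrandom rectangle with sides at most $h$, where $1\le h\le q$. Then $E\operatorname{osc}_{\mathcal Q}H\le Cq\sqrt h$.*

*Proof.* **Step 1: martingales.** The processes $\xi_j(u)=(1+\mu_ju)\mathbf 1\{V_j>u\}$ are independent martingales with mean one. Up to time $\tau_q$ they are bounded by $1+C\tau_q$. By (R3) and optional stopping,
$$\zeta_j(k)=1-\xi_j(\tau_k),\qquad k\le q,$$
are mutually orthogonal square-integrable martingales starting at zero. The quadratic variation of $\xi_j$ is its single squared jump. So by (R1) and (R3), $v_j(k)=E\zeta_j(k)^2$ satisfies
$$v_j(k)-v_j(k-1)=E\big[(1+\mu_j\tau_k)^2\mathbf 1\{R_{ij}=k\}\big]\le C/n.$$

Call $Z(k,l)$ *elementary* if it has one of the forms
$$\sum_jf_j\zeta_j(k),\qquad\sum_jf_j\tilde\zeta_j(l),\qquad\sum_jf_j\zeta_j(k)\tilde\zeta_j(l),$$
with nonrandom complex coefficients $|f_j|\le1$. Let $(k_0,l_0)$ and $(k_1,l_1)$ be the lower and upper corners of $\mathcal Q$. For the third form, orthogonality and independence of the senders give
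$$E|Z(k_1,l_1)-Z(k_0,l_0)|^2\le\sum_j\{v_j(k_1)\tilde v_j(l_1)-v_j(k_0)\tilde v_j(l_0)\}\le Ch.$$
The first two forms obey the same bound. On $\mathcal Q$, the increment $Z(k,l)-Z(k_0,l_0)$ is a martingale in each index given the other sender's utilities. Applying Doob's inequality in each index, on $\mathcal Q$ and on the whole square, yields
$$
\|\operatorname{osc}_{\mathcal Q}Z\|_2\le C\sqrt h,\qquad\big\|\max_{k,l\le q}|Z|\big\|_2\le C\sqrt q. \tag{8}
$$

**Step 2: expansion.** Write $w=w_k$, $\tilde w=\tilde w_l$ and $p_j=\mu_jw/(1-w+\mu_jw)$. The definition of $\zeta_j$ gives $1-T_j=(1-p_j)(1-\zeta_j)$. Hence $T_j(1-\tilde T_j)=\pi_j+\psi_j$, where
$$\pi_j=p_j(1-\tilde p_j),\qquad\psi_j=(1-\tilde p_j)\big\{(1-p_j)(\zeta_j-\zeta_j\tilde\zeta_j)-p_j\tilde\zeta_j\big\}.$$
Define $\tilde\pi_j$ and $\tilde\psi_j$ by exchanging the senders. We have $\pi_j\tilde\pi_{j'}=e^{r_\sigma^\top\beta_0}\pi_{j'}\tilde\pi_j$. As in Lemma 2, this implies $\sum g_{jj'}\pi_j\tilde\pi_{j'}=0$. Therefore
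$$
H=\sum_{j,j'}g_{jj'}\big(\psi_j\tilde\pi_{j'}+\pi_j\tilde\psi_{j'}+\psi_j\tilde\psi_{j'}\big). \tag{9}
$$

**Step 3: separation of variables.** Put $\theta_j=(X_{ij},X_{i'j},\eta_{ij},\eta_{i'j})$. The variables $(\theta_j,\theta_{j'},w,\tilde w)$ lie in a fixed compact box. The quantities $g_{jj'}$, $p_j$, $\tilde p_j$, $\pi_j/w$ and $\tilde\pi_j/\tilde w$ are fixed smooth functions of them on a neighborhood of that box.

Any product of these functions has a smooth periodic extension. It therefore has a Fourier series
$$\sum_\iota c_\iota\,\chi_\iota(w,\tilde w)\,f_\iota(\theta_j)\,f'_\iota(\theta_{j'}),\qquad\sum_\iota|c_\iota|(1+|\iota|)\le C,$$
whose three factors have modulus one, and in which $\chi_\iota$ is $C|\iota|$-Lipschitz.

Substitute these series into (9), and use $|\sum_jf_\iota(\theta_j)|\le n$ and the same bound for $f_\iota'$. Each coordinate of $H$ becomes a series, with nonrandom coefficients that are summable in the same sense, of terms
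$$nw\,\chi_\iota Z,\qquad n\tilde w\,\chi_\iota Z,\qquad\chi_\iota ZZ',$$
where $Z$ and $Z'$ are elementary.

By (R2), $\|nw_q\|_2\le Cq$ and $\|\operatorname{osc}_{\mathcal Q}nw\|_2\le Ch$, and likewise for $\tilde w$. Since $w,\tilde w\le1$, also $\|\operatorname{osc}_{\mathcal Q}(nw\chi_\iota)\|_2\le C(1+|\iota|)h$. By (8) and Cauchy–Schwarz, terms of the first two kinds have expected oscillation at most
$$C(1+|\iota|)(q\sqrt h+h\sqrt q).$$
Terms of the third kind have expected oscillation at most $Cq$. Summing over $\iota$ and using $h\le q$ proves the lemma. ∎

**Lemma 4 (Curvature).** *Under Assumptions 1–3,*
$$\sum_\sigma A_i(j,j')A_{i'}(j',j)\,r_\sigma r_\sigma^\top\succeq cN^2d^4I$$
*except with probability $C/d$. Under an exogenous rule, the exceptional probability is at most $C/N$.*

*Proof.* Let $I_i(j,j')=\mathbf 1\{R_{ij}\le d/16,\ R_{ij'}\ge q+2\}$. Suppose $i$ is not coarse and this indicator equals one. Then $G_{ij}\le d/16+b-1$ and $G_{ij'}\ge q+2$, so $A_i(j,j')\ge d/16$.

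By (R1), summing over the rank of $j$,
$$EI_i(j,j')\ge\lfloor d/16\rfloor\,(c/n)(1-C/n)^{q+1}\ge cd/n.$$
Hence $\Xi=\sum_\sigma I_i(j,j')I_{i'}(j',j)r_\sigma r_\sigma^\top$ satisfies $E\Xi\succeq cN^2d^2I$, by Assumption 2. Each pair of senders contributes at most $Cd^2$ in norm, and disjoint pairs are independent. Chebyshev's inequality gives $\Xi\succeq cN^2d^2I$, with a smaller $c$, except with probability $C/N$.

Removing the $N_c$ coarse senders changes $\Xi$ by at most $CNN_cd^2$ in norm. It therefore suffices that $N_c\le c'N$ for a small constant $c'$. Since $EN_c\le N/d$, this fails with probability at most $C/d$. Under an exogenous rule, $N_c$ is a sum of independent indicators. For $d\ge2/c'$, Chebyshev's inequality then gives the bound $C/N$. ∎

*Proof of Theorem 2.* On the event in Lemma 4, criterion (3) is strongly concave on $B$ with modulus $cN^2d^4$. Comparing its values at $\hat\beta$ and $\beta_0$ gives
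$$
\|\hat\beta-\beta_0\|\le C\|S\|/(N^2d^4). \tag{10}
$$
Off that event the error is at most the diameter of $B$. For an exogenous rule, Lemma 2 applies conditionally on the thresholds. This gives $E\|S\|\le CN^{3/2}d^{7/2}$. Since $1/N\le(dN)^{-1/2}$, part 2 follows.

For part 1, let $S^*$ and $S^*_{ii'}$ be the scores computed from the true ranks $R_{ij}$ in place of $G_{ij}$. Lemma 2 gives $E\|S^*\|\le CN^{3/2}q^{7/2}\le CN^2d^3$.

Put $K_i(k)=\#\{j:G_{ij}\le k\}\le k$. The receivers counted are exactly those with $R_{ij}\le K_i(k)$. By (4), $A_i(j,j')$ differs by at most one from
$$\sum_{k=1}^q\mathbf 1\{G_{ij}\le k<G_{ij'}\}=\sum_{k=1}^qT_j(K_i(k))\{1-T_{j'}(K_i(k))\}.$$
Both quantities are at most $q$, and both vanish unless $R_{ij}\le q$. The same statements hold for the true ranks, with $K_i(k)=k$. Consequently, for every realization,
$$
\|S_{ii'}-S_{ii'}^*\|\le Cq^3+\sum_{k,l=1}^q\big\|H(K_i(k),K_{i'}(l))-H(k,l)\big\|. \tag{11}
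$$

Suppose $i$ is not coarse. Then $K_i(k)\ge k-b$ for $k\le d$. For $d<k\le q$, we have $K_i(k)\ge d-b\ge k-2b$. So unless one of the two senders is coarse, each summand in (11) is bounded by the oscillation of $H$ on a nonrandom rectangle with sides at most $\min(2b,q)$. That oscillation does not depend on the reporting rule.

By Lemma 3 and Assumption 3, each summand has expectation at most $Cq\sqrt b+Cq^2/d\le Cd\sqrt b$. Thus $E\|S\|\le CN^2d^3\sqrt b$. Inserting this in (10) gives
$$E\|\hat\beta-\beta_0\|\le C\sqrt b/d+C/d\le C(dM)^{-1/2}.\qquad∎$$

### A.4 The PTLE and the minimax rate

*Proof of Theorem 3.* Put $k_m=md/M$. Under curve $a\in\{1,2\}$, a sender cuts her ranking after ranks $ak_1,\dots,ak_M$. Neither curve makes her coarse. Let the $N_0$ senders with $W_i=0$ use curve 1.

Here $r_\sigma=(W_i-W_{i'})(W_j-W_{j'})$. The score of (2) at zero is $\sum_{i:W_i=1}\Psi_i$, where
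$$\Psi_i=\sum_m\sum_{i':W_{i'}=0}\sum_{j,j'}D_{ij}(m)\{1-D_{ij'}(m)\}D_{i'j'}(m)\{1-D_{i'j}(m)\}(W_j-W_{j'}).$$
Let $W_{(k)}$ be the type of $i$'s $k$th best receiver, and let $\bar W$ be the mean type of her receivers. All rankings are uniform and independent. Each pair with $W_j\ne W_{j'}$ leaves $N_0-1$ choices of $i'$. So the expectation of $\Psi_i$, given $i$'s ranking and her use of curve $a$, is
$$\bar\Psi_i^{(a)}=(N_0-1)\sum_{m=1}^M\frac{k_m(n-k_m)}{n-1}\sum_{k\le ak_m}(W_{(k)}-\bar W).$$
Let $i$ choose the curve with the larger value. Both values have mean zero, so $E\Psi_i=\frac12E|\bar\Psi_i^{(2)}-\bar\Psi_i^{(1)}|$. The difference equals $(N_0-1)\sum_k\omega_k(W_{(k)}-\bar W)$, with
$$\omega_k=\sum_m\frac{k_m(n-k_m)}{n-1}\mathbf 1\{k_m<k\le2k_m\}.$$
For $d<k\le3d/2$, the terms with $m\ge3M/4$ give $\omega_k\ge Md/8$, whereas $\omega_{k+d}=0$.

For each such $k$, swap positions $k$ and $k+d$ independently with probability one half. This preserves the law of the ranking. Let $\nu\le d$ count the pairs whose types differ, so that $E\nu\ge cd$. Khintchine's inequality gives
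$$E\Psi_i\ge cNMd\,E\sqrt\nu\ge cNMd\,E\nu/\sqrt d\ge cNMd^{3/2}.$$
The expected score at zero is thus at least $cMN^2d^{3/2}$.

Criterion (2) has at most $4MN^2d^2$ nonzero terms, so its first two derivatives are bounded by $CMN^2d^2$. Whether $\check\beta$ is interior to $B$ or on its boundary, the absolute score at zero is therefore at most $CMN^2d^2|\check\beta|$. Taking expectations proves the claim. ∎

*Proof of Corollary 1.* Theorem 2 gives the upper bound on the risk. If $\beta_0$ and $\beta_1$ generate the same law of the outcomes, then every estimator satisfies
$$\|\beta_1-\beta_0\|\le E\|\tilde\beta-\beta_0\|+E\|\tilde\beta-\beta_1\|$$
under that law. Taking $\tilde\beta=\hat\beta$ bounds the distance between equivalent coefficients from above. Taking a pair at distance $c(dM)^{-1/2}$ from Theorem 1(1) gives both lower bounds. ∎

### A.5 Category-specific receiver effects

*Proof of Theorem 4.* Put $h=1/(30\sqrt d)$. Divide the thresholds into three consecutive blocks of length $M$, indexed by $a\in\{1,-1,-2\}$. Define
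$$c_a=\frac{\beta_1-\beta_0}{e^{ah}-1},\qquad\delta_{jm}=(\beta_0-c_a)W_j\quad\text{for } m\text{ in block }a.$$
Both $|c_a|$ and $|e^{ah}c_a|$ are at most one.

A sender *uses block $a$* by setting her thresholds to $-\infty$ on lower blocks and $+\infty$ on higher blocks. Within the block, she cuts her ranking of $X_{ij}\beta-\delta_{jm}+\epsilon_{ij}$ after ranks $d/M,2d/M,\dots,d$. This respects the ordering of thresholds. Senders with $W_i=0$ use any preassigned blocks, and their outcomes do not depend on $\beta$.

Fix a sender with $W_i=1$. In block $a$, she ranks $c_aW_j+\epsilon_j$ under $\beta_0$, and $e^{ah}c_aW_j+\epsilon_j'$ under $\beta_1$. We couple the errors so that, among the receivers that matter, these two indices differ only by a rescaling.

**Step 1: localization.** If $n\le100d$, set $t=0$ and let $J$ contain all receivers. Otherwise choose $t>0$ with $n\Lambda(-t)=50d$, and let $J=\{j:\epsilon_j>t\}$. Condition on $J$, and set $\epsilon'_j=\epsilon_j$ outside it. Put $x=(\epsilon_j-t)_{j\in J}$ and $\nu=|J|$.

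We show that, when $1\le\nu\le100d$, there is a random $a\in\{1,-1,-2\}$ such that $e^{ah}x$ has the same law as $x$.

**Step 2: the radial law.** Write $x=e^\rho u$ with $\|u\|=1$. Let $\varphi$ be minus the logistic log-density, so that $\varphi'(y)=\tanh(y/2)$. Given $u$, the log-density of $\rho$ is, up to a constant,
$$\Phi(\rho)=\nu\rho-\sum_j\varphi(t+e^\rho u_j).$$
Thus $\Phi'=\nu-\Theta$, where $\Theta(\rho)=\sum_jx_j\varphi'(t+x_j)$. The function $\varphi'$ is odd, and is concave on $[0,\infty)$. It follows that $\Theta\le\Theta'\le2\Theta$.

So $\Phi$ is concave, and $\Theta=\nu$ at its mode. Within $2h$ of the mode, $|\Phi''|\le2e^{4h}\nu\le3\nu$. On that interval, $\Phi$ falls below its maximum by at most $6\nu h^2\le2/3<\log2$.

Condition also on $\rho$ modulo $h$. Number the resulting lattice so that its most likely point is 0. The probabilities $p_z$ are then unimodal, and $p_{\pm1}\ge p_0/2$.

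**Step 3: a measure-preserving move.** Write $p_z=\int_0^{p_0}\mathbf 1\{p_z>y\}\,dy$. Each level set is a finite interval containing 0. For $y<p_0/2$, it is an interval $[z_-,z_+]$ containing $-1$ and $1$. Whenever the level set at $y+p_0/2$ is $\{0\}$, use the identity
$$\mathbf 1_{[z_-,z_+]}+\mathbf 1_{\{0\}}=\mathbf 1_{[z_-,0]}+\mathbf 1_{[0,z_+]}.$$
This expresses $p$ as a mixture of uniform laws on intervals with at least two points.

Split each such interval into consecutive pairs and triples, and rotate each pair or triple cyclically upward. This preserves the uniform law and moves every point by $1$, $-1$ or $-2$. Let $a$ be the move. Then $\rho+ah$ has the same conditional law as $\rho$, which proves the claim in Step 1.

**Step 4: the reports.** Set $\epsilon_j'=t+e^{ah}x_j$ for $j\in J$. After subtracting $t$, the indices of these receivers in block $a$ are $c_aW_j+x_j$ under $\beta_0$, and $e^{ah}(c_aW_j+x_j)$ under $\beta_1$. Their order is the same. If $J$ contains everyone, the sender uses block $a$ and the outcomes coincide.

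Otherwise, suppose at least $d$ receivers have $x_j>3$. Their centered indices exceed one under both coefficients, while those of receivers outside $J$ are at most one. The top $d$ receivers and their order then agree, and the sender again uses block $a$.

The expected number of receivers with $x_j>3$ is at least $50e^{-3}d>2d$, and $E\nu=50d$. So this condition and $1\le\nu\le100d$ hold together except with probability $2e^{-cd}$. If either fails, the sender sets all thresholds to $+\infty$ under both coefficients. If $\nu\notin[1,100d]$, we take $\epsilon'=\epsilon$.

Both error vectors are then independent logistic samples, and the outcomes coincide almost surely. Performing the construction independently for each sender gives the two private rules. ∎
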